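\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bV}{\mathbb V}
\newcommand{\bH}{\mathbb H}
\newcommand{\bS}{\mathbb S}
\newcommand{\cH}{\mathcal H}

\begin{document}

\title{Forward and Backward Mean-Field Stochastic Partial Differential Equations and Optimal Control: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This paper gives a short, self-contained proof of the main results of Tang and Meng (2016) on mean-field stochastic partial differential equations with a bounded coercive random linear operator, Lipschitz coefficients and a Brownian filtration. We first renorm the Gelfand triple so that it becomes a triple of sequence spaces. Existence, uniqueness and continuous dependence then follow, for the forward and the backward equation alike, from a contraction given by explicit scalar formulas. No solvability theorem for linear equations and no infinite-dimensional It\^o formula is quoted. For continuously differentiable data of standard growth and a convex control domain, we deduce the necessary maximum principle, and the sufficient one when the Hamiltonian and the terminal cost are convex. The linear-quadratic problem is treated as an application.
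\end{abstract}

\section{Introduction}

In finite dimensions, maximum principles of mean-field type go back to Andersson and Djehiche (2011) and Buckdahn, Djehiche and Li (2011). Tang and Meng (2016) carried the theory over to a Gelfand triple $V\subset H\subset V^*$. They proved that the mean-field stochastic partial differential equation (MF-SPDE) and its backward counterpart (MF-BSPDE) are well posed, and they derived necessary and sufficient maximum principles. For later developments, see Dumitrescu, {\O}ksendal and Sulem (2017) and Spille and Stannat (2025).

Most of the work behind these principles lies in constructing and estimating the state and the adjoint process. The proof of Tang and Meng rests on four layers:
\begin{enumerate}
\item It\^o's formula in the Gelfand triple;
\item solvability of the linear forward and backward equations, quoted from Pr\'ev\^ot and R\"ockner (2007) and Du and Meng (2010), who use Galerkin approximation and weak limits;
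\item a priori estimates by Gr\"onwall's inequality;
\item continuation in a parameter, with a contraction at each step.
\end{enumerate}
Some of these layers have simpler versions. The familiar Picard iteration in a weighted norm shortens the last two, but it still needs the first two. Krylov (2013) proves It\^o's formula in a Hilbert triple by resolvent approximation. Marinelli, Scarpa and Stefanelli (2020) replace Galerkin's method for monotone forward equations by Yosida approximation, again followed by weak limits.

The purpose of this paper is to replace all four layers by scalar calculus and one fixed point argument. We give $V$ an equivalent norm whose Riesz map $\Lambda:V\to V^*$ is diagonal. Given a guess $v$ for the solution $X$, we freeze \emph{every} coefficient at $v$, including the unbounded random operator, and add the relaxation term $\theta\Lambda(v-X)$. The result is a list of uncoupled scalar equations with explicit solutions. For large $\theta$ the map $v\mapsto X$ is a contraction, and at its fixed point the added term vanishes. This gives existence, uniqueness and continuous dependence together. A change of sign handles the backward equation.

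Several ingredients are borrowed. Relaxation by the Riesz map is the idea of Zarantonello (1960). It was developed for deterministic evolution problems by Gajewski and Gr\"oger (1975); see also Gajewski (1977). The dyadic decomposition in Lemma \ref{lem:basis} is classical in the theory of operator ranges; see Fillmore and Williams (1971). The cost identity in Section 5 is that of Tang and Meng, in the convex variation method of Bensoussan (1982); we prove it again and shorten the estimate of its remainder. Our contribution is to combine the first two ideas so that the linear stochastic theory is no longer needed. We have not found this argument in the literature. It uses the Lipschitz bounds in an essential way, and we make no claim about general monotone equations.

The paper is arranged as follows. Section 2 fixes notation and proves three lemmas. Sections 3 and 4 treat the MF-SPDE and the MF-BSPDE (Theorems 3.1--3.4 and 4.1--4.2 of Tang and Meng). Section 5 proves the maximum principles (their Theorems 5.4 and 5.5). Section 6 treats the linear-quadratic problem, and Section 7 concludes. A few misprints in the original statements are corrected where they arise.

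\section{Notations and Preliminaries}

Let $W$ be a real Brownian motion on $[0,T]$, defined on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\{\mathscr F_t\}$. Let $V$ be a reflexive Banach space, continuously and densely embedded in a real separable Hilbert space $H$. The duality between $V^*$ and $V$ is written $\langle\cdot,\cdot\rangle$. We use the following spaces:
\begin{itemize}
\item $\bV$, $\bH$, $\bV^*$: the predictable processes with values in $V$, $H$, $V^*$ that are square integrable for $dt\otimes d\mathbb P$, with the pairing $[a,v]=\E\int_0^T\langle a,v\rangle\,dt$;
\item $\bS$: the continuous adapted $H$-valued processes with $\|X\|_{\bS}^2=\E\sup_t\|X(t)\|_H^2<\infty$;
\item $L^2_T$: the square integrable $\mathscr F_T$-measurable $H$-valued random variables.
\end{itemize}
The letter $K$ denotes a constant that may change from line to line.

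Stochastic calculus is used only for \emph{real-valued} processes. We need It\^o's formula, Doob's inequality, Davis's inequality $\E\sup_t|\int_0^t\psi\,dW|\le K\E(\int_0^T\psi^2dt)^{1/2}$, and the representation of every square integrable martingale as a constant plus a stochastic integral. The following assumption is in force throughout.

\begin{ass}\label{ass:A}
The map $A:[0,T]\times\Omega\to\mathscr L(V,V^*)$ is predictable. There are $\alpha,C>0$ and $\lambda\ge0$ such that, for a.e.\ $(t,\omega)$ and all $x\in V$:
\begin{enumerate}
\item[(i)] (Coercivity) $\langle Ax,x\rangle+\lambda\|x\|_H^2\ge\alpha\|x\|_V^2$;
\item[(ii)] (Boundedness) $\|Ax\|_{V^*}\le C\|x\|_V$.
\end{enumerate}
\end{ass}

\begin{defn}\label{def:sol}
For $(X,a,\sigma)\in\bV\times\bV^*\times\bH$, the equation $dX=a\,dt+\sigma\,dW$ with $X(0)=x$ means that, for every $\phi\in V$ and a.e.\ $(t,\omega)$,
\[
(X(t),\phi)_H=(x,\phi)_H+\int_0^t\langle a,\phi\rangle\,ds+\int_0^t(\sigma,\phi)_H\,dW .
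\]
For a terminal condition $X(T)=\xi$, replace $x$ by $\xi$ and $\int_0^t$ by $-\int_t^T$.
\end{defn}

We first introduce coordinates. The embedding $V\subset H$ need not be compact.

\begin{lem}\label{lem:basis}
There are an orthonormal basis $(e_j)$ of $H$ and numbers $\mu_j\ge1$ such that, with $x_j=(x,e_j)_H$, we have $V=\{x\in H:\sum_j\mu_jx_j^2<\infty\}$ and
\begin{equation}\label{eq:norm}
\alpha\|x\|_V^2\le\sum_j\mu_jx_j^2\le2C\|x\|_V^2+2(\lambda+1)\|x\|_H^2 .
\end{equation}
\end{lem}

\begin{proof}
Take one value $A_0$ of $A$ that satisfies (i) and (ii). Let $Q$ be the symmetric part of the form $\langle A_0x,y\rangle+(\lambda+1)(x,y)_H$. Then
\[
\alpha\|x\|_V^2+\|x\|_H^2\le Q(x,x)\le C\|x\|_V^2+(\lambda+1)\|x\|_H^2,
\]
so $(V,Q)$ is a Hilbert space. On it, $Q(Rx,y)=(x,y)_H$ defines an injective self-adjoint operator with $0\le R\le I$. By the spectral theorem, $V$ is the $Q$-orthogonal sum of the spectral subspaces $V_n$ of $R$ for the intervals $(2^{-n},2^{1-n}]$, $n\ge1$. They are $R$-invariant, hence also orthogonal in $H$, and
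\[
Q(x,x)\le2^n\|x\|_H^2\le2Q(x,x),\qquad x\in V_n .
\]
Choose an $H$-orthonormal basis of each $V_n$ and give its vectors the weight $\mu_j=2^n$. Since $V$ is dense, these vectors form a basis of $H$. Summing over $n$ gives $Q(x,x)\le\sum_j\mu_jx_j^2\le2Q(x,x)$ on $V$. This proves \eqref{eq:norm}, and shows that $\sum_jx_je_j$ converges in $V$ whenever $\sum_j\mu_jx_j^2<\infty$.
\end{proof}

From now on $V$ carries the new norm. With $a_j=\langle a,e_j\rangle$, we have
\[
\|x\|_V^2=\sum_j\mu_jx_j^2,\qquad\|x\|_H^2=\sum_jx_j^2,\qquad\|a\|_{V^*}^2=\sum_j\mu_j^{-1}a_j^2,
\]
and $(\Lambda x)_j=\mu_jx_j$ defines an isometry $\Lambda:V\to V^*$. By \eqref{eq:norm}, Assumption \ref{ass:A} and the Lipschitz conditions below pass from the old norm to the new one, and our estimates pass back. The changes in the constants depend only on $\alpha,\lambda,C$.

\begin{lem}\label{lem:ito}
Let $(X,a,\sigma)\in\bV\times\bV^*\times\bH$. Suppose that each $X_j$ agrees a.e.\ with a real It\^o process satisfying $dX_j=a_j\,dt+\sigma_j\,dW$. Then $X$ has a version in $\bS$, it satisfies $dX=a\,dt+\sigma\,dW$, and
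\begin{equation}\label{eq:sup}
\|X\|_{\bS}\le K(T)\big(\|X\|_{\bV}+\|a\|_{\bV^*}+\|\sigma\|_{\bH}\big).
\end{equation}
If $(Y,c,Z)$ is another such triple, then
\begin{equation}\label{eq:prod}
\E(X(T),Y(T))_H-(X(0),Y(0))_H=[a,Y]+[c,X]+(\sigma,Z)_{\bH}.
\end{equation}
\end{lem}

\begin{proof}
As $X_j(0)$ is deterministic, $\E\sup_tX_j^2<\infty$ by Doob's inequality. It\^o's formula for $X_j(t)^2-X_j(s)^2$, averaged over $s\in[0,T]$, gives
\[
\sup_tX_j^2\le\int_0^T\big(T^{-1}X_j^2+\mu_jX_j^2+\mu_j^{-1}a_j^2+\sigma_j^2\big)dt+4\sup_t\Big|\int_0^tX_j\sigma_j\,dW\Big| .
\]
By Davis's inequality, the last term has mean at most $\frac12\E\sup_tX_j^2+K\E\int_0^T\sigma_j^2dt$. Hence $\sum_j\E\sup_tX_j^2$ is at most the square of the right side of \eqref{eq:sup}. So $\sum_jX_je_j$ converges in $H$ uniformly in $t$, almost surely, and \eqref{eq:sup} holds. The equation holds because the span of the $e_j$ is dense in $V$. Finally, \eqref{eq:prod} is the absolutely convergent sum of the scalar product rules for $\E[X_jY_j]$.
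\end{proof}

The next lemma is the key step.

\begin{lem}\label{lem:relax}
Let $\theta>0$, $(v,a,\sigma)\in\bV\times\bV^*\times\bH$, $x\in H$ and $\xi\in L_T^2$. The equations
\begin{align}
dX&=\{a+\theta\Lambda(v-X)\}\,dt+\sigma\,dW,&X(0)&=x,\label{eq:rf}\\
dY&=\{a-\theta\Lambda(v-Y)\}\,dt+Z\,dW,&Y(T)&=\xi,\label{eq:rb}
\end{align}
have unique solutions $X\in\bV$ and $(Y,Z)\in\bV\times\bH$. These are linear in the data, and
\begin{align}
\theta\|X\|_{\bV}^2&\le\theta\|v\|_{\bV}^2+2[a,v]+\theta^{-1}\|a\|_{\bV^*}^2+\|\sigma\|_{\bH}^2+\|x\|_H^2,\label{eq:ef}\\
\theta\|Y\|_{\bV}^2+\|Z\|_{\bH}^2&\le\theta\|v\|_{\bV}^2-2[a,v]+\theta^{-1}\|a\|_{\bV^*}^2+\E\|\xi\|_H^2.\label{eq:eb}
\end{align}
\end{lem}

\begin{proof}
Fix $j$, and put $m=\theta\mu_j$ and $\varphi_\pm=mv_j\pm a_j$. The $j$th coordinates of the two equations read $dX_j=(\varphi_+-mX_j)dt+\sigma_jdW$ and $dY_j=(mY_j-\varphi_-)dt+Z_jdW$. Their unique solutions are
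\begin{align*}
X_j(t)&=e^{-mt}x_j+\int_0^te^{-m(t-s)}(\varphi_+\,ds+\sigma_j\,dW),\\
Y_j(t)&=\E\Big[e^{-m(T-t)}\xi_j+\int_t^Te^{-m(s-t)}\varphi_-\,ds\,\Big|\,\mathscr F_t\Big],
\end{align*}
where $e^{-mt}Z_j(t)$ is the integrand representing the martingale $e^{-mt}Y_j(t)+\int_0^te^{-ms}\varphi_-ds$. Apply It\^o's formula to the squares and use $2\varphi y\le my^2+\varphi^2/m$:
\[
\E\int_0^TmX_j^2\,dt\le x_j^2+\E\int_0^T\Big(\frac{\varphi_+^2}{m}+\sigma_j^2\Big)dt,\qquad
\E\int_0^T(mY_j^2+Z_j^2)\,dt\le\E\xi_j^2+\E\int_0^T\frac{\varphi_-^2}{m}\,dt .
\]
Since $\varphi_\pm^2/m=mv_j^2\pm2a_jv_j+a_j^2/m$, summing over $j$ gives \eqref{eq:ef} and \eqref{eq:eb}. Thus $X,Y\in\bV$ and $Z\in\bH$, and they solve the equations by Lemma \ref{lem:ito}.
\end{proof}

\section{Mean-Field Stochastic Partial Differential Equation}

In this section we study the equation
\begin{equation}\label{eq:F}
dX=\{-AX+B(X)\}\,dt+G(X)\,dW,\qquad X(0)=x\in H .
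\end{equation}
Here and below, $\delta$ denotes the difference between two inputs, or between the corresponding outputs. For example, $\delta v=v^1-v^2$ and $\delta B=B(v^1)-B(v^2)$.

\begin{ass}\label{ass:F}
(Lipschitz Continuity) The maps $B,G:\bH\to\bH$ satisfy, for any two inputs and a.e.\ $t$,
\[
\E\|\delta B(t)\|_H^2+\E\|\delta G(t)\|_H^2\le L^2\,\E\|\delta v(t)\|_H^2 .
\]
\end{ass}

The two MF-SPDEs of Tang and Meng correspond to
\[
B(v)(t,\omega)=\int_\Omega b\big(t,\omega',\omega,v(t,\omega'),v(t,\omega)\big)\,\mathbb P(d\omega')
\quad\text{and}\quad B(v)(t)=b\big(t,\E v(t),v(t)\big),
\]
with $G$ built from $g$ in the same way. There $b$ and $g$ are predictable, square integrable at $(0,0)$, and $C$-Lipschitz in their last two arguments. Fubini's theorem and Jensen's inequality give Assumption \ref{ass:F} with $L=3C$.

\begin{thm}[{\bf Well-posedness of MF-SPDE}]\label{thm:F}
Under Assumptions \ref{ass:A} and \ref{ass:F}, equation \eqref{eq:F} has a unique solution $X\in\bV$, and $X\in\bS$. If $\bar X$ solves it with data $(\bar x,\bar B,\bar G)$, then
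\begin{equation}\label{eq:depF}
\|X-\bar X\|_{\bS}^2+\|X-\bar X\|_{\bV}^2\le K\big\{\|x-\bar x\|_H^2+\|(B-\bar B)(\bar X)\|_{\bH}^2+\|(G-\bar G)(\bar X)\|_{\bH}^2\big\},
\end{equation}
where $K$ depends only on $T,\alpha,\lambda,C,L$. Zero barred data give the a priori estimate for $X$.
\end{thm}

\begin{proof}
We may take $\alpha\le\frac12$ and $L\ge1$. Passing to $e^{-\gamma t}X(t)$ replaces $A$ by $A+\gamma I$ and $B(v)$ by $e^{-\gamma\cdot}B(e^{\gamma\cdot}v)$, and likewise for $G$. It leaves $L$ unchanged. Taking $\gamma=\lambda+L^2/\alpha$ and enlarging $C$, we may therefore assume the first relation below, and we define $\theta$ and $\kappa$ by the others:
\begin{equation}\label{eq:const}
\langle Ay,y\rangle\ge\alpha\|y\|_V^2+\frac{L^2}{\alpha}\|y\|_H^2,\qquad\theta=\frac{2(C+L)^2}{\alpha},\qquad\kappa=\sqrt{1-\frac\alpha\theta}.
\end{equation}

For $v\in\bV$, let $\Gamma v$ solve \eqref{eq:rf} with $a=-Av+B(v)$ and $\sigma=G(v)$. The fixed points of $\Gamma$ are exactly the solutions of \eqref{eq:F}. We have $\theta^{-1}\|\delta a\|_{\bV^*}^2\le\frac\alpha2\|\delta v\|_{\bV}^2$ and
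\[
2[\delta a,\delta v]+\|\delta\sigma\|_{\bH}^2\le-2\alpha\|\delta v\|_{\bV}^2+(2L+L^2-2L^2/\alpha)\|\delta v\|_{\bH}^2\le-2\alpha\|\delta v\|_{\bV}^2 .
\]
So \eqref{eq:ef} gives $\|\delta(\Gamma v)\|_{\bV}\le\kappa\|\delta v\|_{\bV}$. By Banach's theorem $\Gamma$ has a unique fixed point $X$, and $X\in\bS$ by Lemma \ref{lem:ito}.

The contraction property also gives $\|X-\bar X\|_{\bV}\le(1-\kappa)^{-1}\|\Gamma\bar X-\bar X\|_{\bV}$. Now $\Gamma\bar X-\bar X$ solves \eqref{eq:rf} with $v=0$, $a=(B-\bar B)(\bar X)$, $\sigma=(G-\bar G)(\bar X)$ and initial value $x-\bar x$. Hence \eqref{eq:ef} gives the $\bV$-part of \eqref{eq:depF}. The drift and diffusion of $X-\bar X$ then obey the same bound in $\bV^*$ and $\bH$, and \eqref{eq:sup} gives the $\bS$-part.
\end{proof}

The term $\|x-\bar x\|_H^2$ is plainly necessary, although the statements in Tang and Meng (2016) omit it. Their estimate on the product space $\Omega\times\Omega$ follows from \eqref{eq:depF} by Jensen's inequality.

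\section{Mean-Field Backward Stochastic Partial Differential Equation}

We now turn to the equation
\begin{equation}\label{eq:B}
dY=\{AY+F(Y,Z)\}\,dt+Z\,dW,\qquad Y(T)=\xi\in L_T^2 .
\end{equation}

\begin{ass}\label{ass:B}
(Lipschitz Continuity) The map $F:\bV\times\bH\to\bH$ satisfies, for any two inputs $(v,z)$ and a.e.\ $t$,
\[
\E\|\delta F(t)\|_H^2\le L^2\,\E\big(\|\delta v(t)\|_V^2+\|\delta z(t)\|_H^2\big).
\]
\end{ass}

The MF-BSPDE of Tang and Meng corresponds to
\[
F(v,z)(t,\omega)=\int_\Omega f\big(t,\omega',\omega,v(t,\omega'),z(t,\omega'),v(t,\omega),z(t,\omega)\big)\,\mathbb P(d\omega'),
\]
where $f$ is predictable, square integrable at the origin, and $C$-Lipschitz from $(V\times H)^2$ to $H$. Again $L=3C$ suffices.

\begin{thm}[{\bf Well-posedness of MF-BSPDE}]\label{thm:B}
Under Assumptions \ref{ass:A} and \ref{ass:B}, equation \eqref{eq:B} has a unique solution $(Y,Z)\in\bV\times\bH$, and $Y\in\bS$. If $(\bar Y,\bar Z)$ solves it with data $(\bar\xi,\bar F)$, then
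\begin{equation}\label{eq:depB}
\|Y-\bar Y\|_{\bS}^2+\|Y-\bar Y\|_{\bV}^2+\|Z-\bar Z\|_{\bH}^2\le K\big\{\E\|\xi-\bar\xi\|_H^2+\|(F-\bar F)(\bar Y,\bar Z)\|_{\bH}^2\big\},
\end{equation}
where $K$ depends only on $T,\alpha,\lambda,C,L$. Zero barred data give the a priori estimate for $(Y,Z)$.
\end{thm}

\begin{proof}
Passing to $e^{\gamma t}(Y,Z)$, we may again assume $\alpha\le\frac12$, $L\ge1$ and \eqref{eq:const}. Let $\Gamma(v,z)=(Y,Z)$ solve \eqref{eq:rb} with $a=Av+F(v,z)$. The fixed points of $\Gamma$ are exactly the solutions of \eqref{eq:B}. Put $\Delta^2=\|\delta v\|_{\bV}^2+\|\delta z\|_{\bH}^2$. Then $\theta^{-1}\|\delta a\|_{\bV^*}^2\le\frac\alpha2\Delta^2$ and
\[
-2[\delta a,\delta v]\le-2\alpha\|\delta v\|_{\bV}^2-\frac{2L^2}{\alpha}\|\delta v\|_{\bH}^2+2L\Delta\|\delta v\|_{\bH}\le-2\alpha\|\delta v\|_{\bV}^2+\frac\alpha2\Delta^2 .
\]
So \eqref{eq:eb} gives
\[
\theta\|\delta Y\|_{\bV}^2+\|\delta Z\|_{\bH}^2\le(\theta-\alpha)\|\delta v\|_{\bV}^2+\alpha\|\delta z\|_{\bH}^2\le\kappa^2\big(\theta\|\delta v\|_{\bV}^2+\|\delta z\|_{\bH}^2\big).
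\]
Thus $\Gamma$ is a contraction and has a unique fixed point.

The difference $\Gamma(\bar Y,\bar Z)-(\bar Y,\bar Z)$ solves \eqref{eq:rb} with $v=0$, $a=(F-\bar F)(\bar Y,\bar Z)$ and terminal value $\xi-\bar\xi$. As before, \eqref{eq:eb} and the contraction property bound the last two terms on the left of \eqref{eq:depB}. Lemma \ref{lem:ito} then gives $Y\in\bS$ and bounds the first term.
\end{proof}

Theorem 4.2 of Tang and Meng (2016) prints $V$ in place of $H$ in the supremum norm of $Y$. That cannot hold unless $\xi$ takes values in $V$, and their proof concludes with $H$, as here.

\section{Optimal Control of Mean-Field Stochastic Partial Differential Equation}

\subsection{Formulation of the Optimal Control Problem}

Let $\mathscr U$ be a nonempty closed convex subset of a separable Hilbert space $U$. The set $\mathcal A$ of admissible controls consists of the square integrable predictable $\mathscr U$-valued processes. Write
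\[
z(t)=(X(t),\E X(t),u(t)),\qquad\zeta=(X(T),\E X(T)),
\]
and let $|\cdot|$ and $(\cdot,\cdot)$ be the norm and inner product of the corresponding product spaces. The problem is to minimize over $\mathcal A$ the cost
\[
J(u)=\E\Big[\int_0^Tl(t,z(t))\,dt+\Phi(\zeta)\Big],
\]
subject to
\begin{equation}\label{eq:state}
dX=\{-AX+h(t,z)\}\,dt+g(t,z)\,dW,\qquad X(0)=x\in H .
\end{equation}

\begin{ass}\label{ass:C}
The $H$-valued maps $h,g$ and the real map $l$ are predictable random functions of $z=(x,x',u)\in H\times H\times\mathscr U$. The real map $\Phi$ is an $\mathscr F_T$-measurable random function of $(x,x')$. All four have continuous G\^ateaux derivatives. Moreover:
\begin{enumerate}
\item[(i)] $h(\cdot,u_0),g(\cdot,u_0)\in\bH$ at $x=x'=0$ for some $u_0\in\mathscr U$, and the derivatives of $h$ and $g$ are uniformly bounded;
\item[(ii)] $|l|\le C(1+|z|^2)$ and $|\nabla l|\le C(1+|z|)$;
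\item[(iii)] $|\Phi|\le C(1+\|x\|_H^2+\|x'\|_H^2)$ and $|\nabla\Phi|\le C(1+\|x\|_H+\|x'\|_H^2)$.
\end{enumerate}
\end{ass}

These are the hypotheses of Tang and Meng, who take $u_0=0$. Their condition on $\Phi_x$ is read as applying also to $\Phi_{x'}$, which appears in their adjoint equation.

By Theorem \ref{thm:F}, each $u\in\mathcal A$ has a unique state and a finite cost. Fix $\bar u\in\mathcal A$, with associated $\bar X,\bar z,\bar\zeta$. From now on $\delta$ denotes the value at $u$ minus the value at $\bar u$. By \eqref{eq:depF},
\begin{equation}\label{eq:lip}
\E\int_0^T|\delta z|^2dt+\E|\delta\zeta|^2\le K\,\E\int_0^T\|\delta u\|_U^2\,dt .
\end{equation}
Define the Hamiltonian $\cH(t,z,p,q)=(h(t,z),p)_H+(g(t,z),q)_H+l(t,z)$. The adjoint equation is
\begin{equation}\label{eq:adj}
dp=\{A^*p-\bar\cH_x-\E\bar\cH_{x'}\}\,dt+q\,dW,\qquad p(T)=\Phi_x(\bar\zeta)+\E\Phi_{x'}(\bar\zeta),
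\end{equation}
where a bar on $\cH$ means evaluation at $(t,\bar z(t),p(t),q(t))$. The operator $A^*$ satisfies Assumption \ref{ass:A}. The rest of the drift is affine in $(p,q)$, with bounded coefficients and a free term in $\bH$. So Theorem \ref{thm:B} gives a unique solution $(p,q)$. We keep it fixed and write $\cH(z)=\cH(t,z,p(t),q(t))$.

\subsection{A Variation Formula for the Cost Functional}

\begin{lem}\label{lem:var}
Let Assumptions \ref{ass:A} and \ref{ass:C} hold. For $u\in\mathcal A$, put $r=\delta\cH-(\nabla\cH(\bar z),\delta z)$ and $r^\Phi=\delta\Phi-(\nabla\Phi(\bar\zeta),\delta\zeta)$. Then
\begin{equation}\label{eq:var}
J(u)-J(\bar u)=\E\int_0^T(\bar\cH_u,\delta u)_U\,dt+\E\int_0^Tr\,dt+\E r^\Phi .
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{eq:prod} to $\delta X$ and $p$. The terms with $A$ and $A^*$ cancel. Since $\E(\E\eta,\eta')_H=\E(\eta,\E\eta')_H$, we obtain
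\[
\E(\nabla\Phi(\bar\zeta),\delta\zeta)=\E\int_0^T\big\{(\delta h,p)_H+(\delta g,q)_H-(\bar\cH_x,\delta X)_H-(\bar\cH_{x'},\E\delta X)_H\big\}\,dt .
\]
The left side is $\E[\delta\Phi-r^\Phi]$, and the integrand is $r+(\bar\cH_u,\delta u)_U-\delta l$.
\end{proof}

\subsection{Stochastic Maximum Principle}

\begin{thm}[{\bf Necessary maximum principle}]\label{thm:N}
Let Assumptions \ref{ass:A} and \ref{ass:C} hold. If $\bar u$ is optimal, then for a.e.\ $(t,\omega)$,
\begin{equation}\label{eq:min}
(\bar\cH_u(t),w-\bar u(t))_U\ge0\qquad\text{for all }w\in\mathscr U .
\end{equation}
\end{thm}

\begin{proof}
Fix $v\in\mathcal A$ and take $u_n=\bar u+(v-\bar u)/n$. By \eqref{eq:lip}, $\|\delta z_n\|_{L^2}\le K/n$. Hence $D=(\sum_n|\delta z_n|^2)^{1/2}$ belongs to $L^2(dt\otimes d\mathbb P)$, and in particular $\delta z_n\to0$ a.e. Put $\rho_n=|r_n|/|\delta z_n|$, with $0/0=0$. By the mean value theorem,
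\[
\rho_n\le\sup_{0\le s\le1}|\nabla\cH(\bar z+s\,\delta z_n)-\nabla\cH(\bar z)|\le K\big(1+|\bar z|+D+\|p\|_H+\|q\|_H\big).
\]
The middle term tends to $0$ a.e., and the right side is in $L^2$. Therefore $n\E\int_0^T|r_n|\,dt\le K\|\rho_n\|_{L^2}\to0$. The same argument on $\Omega$ gives $n\E|r_n^\Phi|\to0$; the term $\|x'\|_H^2$ in (iii) is harmless because the means $\E X_n(T)$ are bounded. Multiplying \eqref{eq:var} by $n$ and letting $n\to\infty$, we get
\[
\E\int_0^T(\bar\cH_u,v-\bar u)_U\,dt\ge0 .
\]
Given $w\in\mathscr U$, take $v=w$ on the predictable set where $(\bar\cH_u,w-\bar u)_U<0$, and $v=\bar u$ elsewhere. That set must then be null. Letting $w$ run through a countable dense subset of $\mathscr U$ proves \eqref{eq:min}.
\end{proof}

\begin{thm}[{\bf Sufficient maximum principle}]\label{thm:S}
Let Assumptions \ref{ass:A} and \ref{ass:C} hold, and let $\bar u\in\mathcal A$. Suppose that, for a.e.\ $(t,\omega)$:
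\begin{enumerate}
\item[(a)] $\cH(t,\cdot,p(t),q(t))$ and $\Phi$ are convex;
\item[(b)] $\bar u(t)$ minimizes $\cH(t,\bar X(t),\E\bar X(t),\cdot,p(t),q(t))$ over $\mathscr U$.
\end{enumerate}
Then $\bar u$ is optimal. The same holds with \eqref{eq:min} in place of (b).
\end{thm}

\begin{proof}
Differentiating along segments in $\mathscr U$ shows that (b) implies \eqref{eq:min}. So the first term on the right of \eqref{eq:var} is nonnegative. By (a), $r\ge0$ and $r^\Phi\ge0$.
\end{proof}

\subsection{Optimality System}

Relations \eqref{eq:state}, \eqref{eq:adj} and \eqref{eq:min} form the stochastic Hamiltonian system. Theorems \ref{thm:N} and \ref{thm:S} give the following at once.

\begin{cor}\label{cor:sys}
Let Assumptions \ref{ass:A} and \ref{ass:C} hold. An admissible control satisfying (a) is optimal if and only if, together with its state and adjoint process, it solves the Hamiltonian system.
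\end{cor}

\section{An Application: The Linear-Quadratic Problem}

Let $\mathscr U=U$ and
\begin{align*}
h&=B_1x+B_2x'+B_3u,&l&=(G_1x,x)_H+(G_2x',x')_H+(Nu,u)_U,\\
g&=D_1x+D_2x'+D_3u,&\Phi&=(\Phi_1x,x)_H+(\Phi_2x',x')_H .
\end{align*}

\begin{ass}\label{ass:LQ}
All these operators are uniformly bounded. The $\Phi_i$ are $\mathscr F_T$-measurable and the others are predictable. The operators $G_i,\Phi_i,N$ are self-adjoint and nonnegative, and $N\ge kI$ for some $k>0$.
\end{ass}

\begin{thm}
Under Assumptions \ref{ass:A} and \ref{ass:LQ}, there is a unique optimal control, the Hamiltonian system has a unique solution, and $\bar u=-\frac12N^{-1}(B_3^*p+D_3^*q)$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:F}, the map $u\mapsto X$ is affine and continuous into $\bS$. So $J$ is a continuous quadratic functional on the Hilbert space $\mathcal A$, with quadratic part at least $k\|u\|^2$. By the Riesz representation theorem it has exactly one minimizer. Assumption \ref{ass:C} holds, and (a) holds for every control. Corollary \ref{cor:sys} therefore shows that the Hamiltonian system has exactly one solution. Since $\mathscr U=U$, condition \eqref{eq:min} reads $B_3^*p+D_3^*q+2N\bar u=0$.
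\end{proof}

\section{Conclusion}

We have proved the well-posedness theorems and maximum principles of Tang and Meng (2016) from real-valued stochastic calculus, the spectral theorem and Banach's fixed point theorem. After renorming, inequalities \eqref{eq:ef} and \eqref{eq:eb} let the unbounded operator, the nonlinearity and the mean-field term be handled in the same step. Galerkin approximation, weak compactness and continuation in a parameter are not needed.

\end{document}
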